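\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dir}{\mathcal{D}}

\title{LOWER BOUNDS ON THE NUMBER OF ITERATIONS\\
IN SYNCHRONOUS RELAXATION FOR ISING SPIN SIMULATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Synchronous relaxation \cite{LW01} simulates a time step of length $T$ on $N$ processing elements (PEs). It regenerates the step from fixed lists of random numbers until the PEs agree exactly. We ask whether few iterations suffice for a long step when the simulated system forgets its past quickly. For the planar Ising ferromagnet we prove two lower bounds, valid at every fixed temperature and field. With square blocks of any fixed size and a start in equilibrium, the number of iterations is with high probability at least of order $\min(T,\sqrt N)$. With one atom per PE it is with high probability at least of order $T/(\log\log T)^2$, for every start and every square array of $N\ge16$ PEs. The cause is the use of lists: at high temperature, heat-bath relaxation with random numbers attached to fixed times needs only $O(\log NT)$ iterations.
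\end{abstract}

\section{Introduction}

The kinetic Ising model is a standard test for parallel simulation methods. Its usual rejection-free serial algorithm is the $n$-fold way \cite{BKL75}. Lubachevsky and Weiss \cite{LW01} parallelized that algorithm by \emph{synchronous relaxation}. Each of $N$ processing elements (PEs) generates the history of its block of atoms over a time step of length $T$, using the histories that its neighbors generated in the previous iteration. In every iteration a PE rereads the same list of random numbers. The step ends when the histories are consistent. For $T$ of order $\log N$, Lubachevsky and Weiss state that the number $g$ of iterations is $O(\log N)$, which gives efficiency at least of order $1/\log N$. They remark that other scalings of $T$ are worse, and defer the proofs to a longer paper.

We ask whether the method profits when the simulated system has a short memory. At high temperature an Ising spin forgets its past in bounded time. One might hope that errors made early in a step die out, so that all parts of a long step converge together and $g$ grows only like $\log T$. Errors can indeed vanish exactly. Suppose that an atom flips and flips back, with nothing happening nearby in between. If a neighboring PE misplaces both flips by the same small amount, it still ends at the correct position in its list. Counting chains of dependent flips therefore gives no lower bound on $g$.

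We show that the hope fails at every temperature. We consider the ferromagnet on a square torus, in any field, with Metropolis or Glauber rates. There are $N\ge16$ square blocks of fixed size, and flip times are compared exactly. Our main results are these.
\begin{itemize}
\item If the step starts in equilibrium, then $g\ge c\min(T,\sqrt N)$, except with probability exponentially small in $\min(T,\sqrt N)$ (Theorem \ref{t:linear}). The same bound holds for any method that computes the same history by rounds of communication between neighboring PEs.
\item If each PE hosts one atom, then $g\ge cT/(\log\log T)^2$ with probability $1-O(1/T)$, for every initial configuration and however long the step is compared with the size of the machine (Theorem \ref{t:long}).
\end{itemize}
The constants depend on the model and the block size, but not on $N$ or $T$. In contrast, if the random numbers are attached to fixed times, then for Glauber rates at high temperature $g=O(\log NT)$ (Theorem \ref{t:fixed}). So for $T=\sqrt N$, two ways of reusing random numbers for the same process give exponentially different iteration counts. The first lower bound also limits the efficiency for every choice of $T$ (Theorem \ref{t:eff}).

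The proofs follow a small delay of one PE as it passes to the others. The delay evolves by a product of sparse matrices, and we must show that exact cancellations do not prevail. For the first bound we reduce the matrices to a finite field and prove that the delay travels at positive speed. For the second we prove that delays grow exponentially, while a few iterations can only produce functions with few linear pieces.

The earlier theorems that we know of are upper bounds, or concern other quantities. For schemes whose flip attempts occur at fixed times, $O(T+\log N)$ rounds suffice \cite{FHY21,LY22}, and logarithmically many suffice for two-valued spins under Dobrushin's condition \cite{LY25}. Theorem \ref{t:fixed} is a version of that last result, included only for comparison. Shim and Amar \cite{SA05} ran synchronous relaxation on models of thin-film growth and measured iteration counts roughly proportional to $T$. Reusing lists is known in chemical kinetics as the common reaction path coupling. Its tendency to decouple has been observed numerically and explained heuristically \cite{AK15}. Gonzalez et al.\ \cite{GKZCL25} show that a positive Lyapunov exponent makes the parallel evaluation of a recurrence badly conditioned. There the exponent is a hypothesis, and the growth of the iteration count is found by experiment. Borrowed techniques are credited where they are used.

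\section{The Ising model}

The atoms form a square torus $G$ of side $mL$, where $m\ge4$ and $L\ge1$. The torus is divided into $N=m^2$ blocks $G_i$ of $L\times L$ atoms, and PE $i$ hosts $G_i$. Distances between PEs, or between blocks, are graph distances in the $m\times m$ torus.

A configuration $\sigma\in\{\pm1\}^G$ has energy
\begin{equation}
E(\sigma)=-J\sum_{\{v,w\}}\sigma(v)\sigma(w)-H\sum_v\sigma(v),
\end{equation}
where the first sum is over pairs of nearest neighbors, $J>0$ and $H\in\R$. Let $\sigma^v$ be $\sigma$ with the spin of $v$ flipped. Fix an inverse temperature $0<\beta<\infty$ and put $\theta=e^{-\beta(E(\sigma^v)-E(\sigma))}$. Atom $v$ flips at rate
\begin{equation}
p_v(\sigma)=\min(1,\theta)\quad\text{(Metropolis)},\qquad\text{or}\qquad
p_v(\sigma)=\frac{\theta}{1+\theta}\quad\text{(Glauber)}.
\end{equation}
In both cases the equilibrium distribution $\pi\propto e^{-\beta E}$ satisfies
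\begin{equation}\label{e:db}
\pi(\sigma)p_v(\sigma)=\pi(\sigma^v)p_v(\sigma^v).
\end{equation}
The total rate of block $i$ is $\Lambda_i(\sigma)=\sum_{v\in G_i}p_v(\sigma)$.

The letters $c$ and $C$ denote positive constants that may change from line to line. All constants may depend on $\beta,J,H,L$ and the choice of rates, but on nothing else. Thus $c\le p_v\le1$.

\section{Synchronous relaxation}\label{s:alg}

We study one step $[0,T]$, which starts from a configuration $X_0$ independent of the lists. The list of PE $i$ consists of independent uniform $(0,1)$ variables $U_{i,r},V_{i,r}$, $r\ge1$, and different lists are independent. Put $x_{i,r}=-\log U_{i,r}$, and write $x_i$ for the first entry $x_{i,1}$.

\medskip\noindent{\bf The true history.}
PE $i$ has a \emph{clock}
\begin{equation}\label{e:clock}
y_i(t)=-x_i+\int_0^t\Lambda_i(X_s)\,ds .
\end{equation}
It makes its $r$th flip when the clock reaches the $r$th of the \emph{thresholds}
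\[
0,\qquad x_{i,2},\qquad x_{i,2}+x_{i,3},\qquad\dots
\]
It then uses $V_{i,r}$ to select the atom, choosing $v\in G_i$ with probability $p_v/\Lambda_i$. As in the $n$-fold way, the selection may depend on the order of the earlier flips in and next to the block, but not on their times.

These rules define the \emph{true history} $X$. It is the Markov chain with rates $p_v$, by the random time change representation \cite[Chapter 6]{EK86}. Almost surely no two of its flips are simultaneous.

\medskip\noindent{\bf The iterations.}
The canonical assumption of \cite{LW01} is the constant history $X^0\equiv X_0$. In iteration $k\ge1$, each PE $i$ runs the rules above from the beginning of its list, taking all spins outside $G_i$ from $X^{k-1}$. Ties are broken by a fixed rule. This gives a clock $y_i^k$ and the part of $X^k$ that lies in $G_i$.

The number of iterations $g$ is the least $k\ge1$ for which $X^k$ and $X^{k-1}$ agree on $[0,T]$ at all atoms adjacent to another block. Then $X^g$ obeys the rules of the true history. By induction on the flips,
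\begin{equation}\label{e:conv}
X^k=X\ \text{ and }\ y_i^k=y_i\quad\text{on $[0,T]$, for all }k\ge g .
\end{equation}

Call a method \emph{$k$-local} if the history that it outputs for each block is a measurable function of $X_0$ and of the lists of the PEs within distance $k$ of that block. Any method that uses $k$ rounds of messages between neighboring PEs is $k$-local. In particular, $X^k$ is the output of a $k$-local method.

\section{Propagation of delays}

For an atom $v\in G_j$ define an $N\times N$ matrix $B(\sigma,v)$ by
\begin{equation}\label{e:B}
\bigl(B(\sigma,v)u\bigr)_i=u_j+\rho_i\,(u_i-u_j),\qquad
\rho_i=\frac{\Lambda_i(\sigma)}{\Lambda_i(\sigma^v)} .
\end{equation}
It fixes constant vectors. It changes $u_i$ only if $i\ne j$ and $G_i$ is adjacent to $v$. Also
\begin{equation}\label{e:inv}
B(\sigma^v,v)=B(\sigma,v)^{-1},
\end{equation}
which is the cancellation mentioned in the introduction. The \emph{matrix of a sequence of flips} is the product of the matrices $B$ of its flips, with later flips on the left. Let $A_t$ be the matrix of the true flips in $[0,t]$. The next lemma is an instance of infinitesimal perturbation analysis \cite{Gl91,WA15}.

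\begin{lemma}\label{l:der}
Fix $t$. Almost surely
\begin{equation}\label{e:der}
\frac{\partial y_i(t)}{\partial x_j}=-\frac{\Lambda_i(X_t)}{\Lambda_j(X_0)}\,A_t(i,j)\qquad\text{for all }i,j .
\end{equation}
\end{lemma}

\begin{proof}
Almost surely the flips in $[0,t]$ occur at finitely many distinct times, all less than $t$. So a small change of $x_j$ preserves their order and the selected atoms. It also leaves the thresholds unchanged.

Between flips, write the change of clock $i$ as $-\Lambda_iu_i$. Thus $u_i$ is the time by which that clock is late. If $x_j$ is increased by $\epsilon$, then initially $u_j=\epsilon/\Lambda_j(X_0)$ and the other $u_i$ vanish. Suppose that the next flip belongs to PE $l$ and changes $\Lambda_i$ to $\Lambda_i'$. That flip is late by $u_l$. After it, the change of clock $i$ is
\[
-\Lambda_iu_i+(\Lambda_i-\Lambda_i')u_l=-\Lambda_i'\bigl(u_l+\rho_i(u_i-u_l)\bigr).
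\]
So each flip acts on $u$ by \eqref{e:B}.
\end{proof}

We shall use the lemma together with the following remark. Suppose that two functions of the lists are almost surely differentiable in $x_j$ and agree on some event. Then their derivatives in $x_j$ agree almost surely on that event. Indeed, with the other variables fixed, the derivatives can differ only at isolated points of the event, and these are countable.

\medskip\noindent{\bf Squares.}
A \emph{link} $e=(i,j)$ is a pair of adjacent blocks, with $j$ to the right of $i$ or above it. Put $d_e(u)=u_j-u_i$. For each link fix adjacent atoms $v\in G_i$ and $w\in G_j$. The \emph{square} of $e$ is the sequence of flips $v,w,v,w$. Let $Q_e$ be its matrix when it starts from the all-plus configuration, denoted $+$. A square restores the spins, but it does not restore the delays.

\begin{lemma}\label{l:sq}
There is a vector $\xi_e$ such that $Q_eu=u+d_e(u)\,\xi_e$ for all $u$. Along the row or column of blocks that contains $e$, the entries of $\xi_e$ are
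\[
\dots,0,\ \eta,\ \kappa,\ \kappa,\ \eta,\ 0,\dots,
\]
with $\kappa$ at $i$ and $j$. The numbers $\kappa$ and $\eta$ do not depend on $e$ or $N$, and $\gamma=\kappa-\eta$ is not zero.
\end{lemma}

\begin{proof}
Put $a=\Lambda_j(+)/\Lambda_j(+^v)$ and $b=\Lambda_i(+^v)/\Lambda_i(+^{vw})$. A reflection of the torus exchanges $G_i$ with $G_j$ and $v$ with $w$. So the four flips multiply $d_e(u)$ by $a,\ b,\ 1/b,\ 1/a$ in turn. Starting from $(u_i,u_j)=(0,1)$ they give
\[
(0,a),\qquad(a-ab,\ a),\qquad(a-ab,\ 2a-ab),\qquad(\kappa,\ \kappa+1),
\]
where $\kappa=2a-ab-1$. Constant vectors are fixed, so in general $\kappa\,d_e(u)$ is added to both $u_i$ and $u_j$.

Since $m\ge4$, any other block $l$ is adjacent to at most one of $v,w$. Suppose that it is adjacent to $w$. At the two flips of $w$ its ratios are reciprocal, say $\rho$ and $1/\rho$. Between them $u_j$ increases by $(a-ab)d_e(u)$. By \eqref{e:B}, the net change of $u_l$ is $(1-1/\rho)(a-ab)\,d_e(u)$. The same formula holds for a block adjacent to $v$.

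If $L\ge2$, no further block in the line of $e$ is adjacent to $v$ or $w$, so $\eta=0$. If $L=1$, the next block on either side has $\rho=a$, so $\eta=(a-1)(1-b)$. Hence
\[
\gamma=-(1-a)-a(b-1)\quad(L\ge2),\qquad\qquad\gamma=a-b\quad(L=1).
\]

Let $p_r^{\pm}$ be the rate of an atom that has spin $\pm1$ and $r$ minus neighbors. Rates are nonincreasing in the energy change, so
\[
\Lambda_j(+^v)-\Lambda_j(+)=p_1^+-p_0^+\ge0,\qquad
\Lambda_i(+^v)-\Lambda_i(+^{vw})=p_0^--p_1^-\ge0 .
\]
The two differences are not both zero, because $p_1^+/p_1^-=e^{4\beta J}p_0^+/p_0^-$ by \eqref{e:db}. Thus $a\le1\le b$ and $a<b$, which gives $\gamma<0$.
\end{proof}

In particular $d_e(\xi_e)=0$, so $Q_e^ru=u+r\,d_e(u)\xi_e$ for all integers $r$.

\medskip\noindent{\bf Squares in an arbitrary configuration.}
Call two atoms \emph{close} if their blocks are within distance 2. The matrix $B(\sigma,v)$ depends only on the spins of atoms close to $v$. It involves only the coordinates of the block of $v$ and of its neighbors. Consequently, exchanging consecutive flips of two atoms that are not close does not alter the matrix of a sequence.

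Color the atoms with $\chi=13L^2$ ordered colors, so that distinct close atoms have different colors. Let $\Gamma(\sigma)$ be the matrix of the sequence that leads from $+$ to $\sigma$ by flipping the minus atoms of $\sigma$ in order of color. Flips of one color involve disjoint sets of coordinates. So $\Gamma(\sigma)$ and its inverse extend the support of a vector by distance at most $\chi$.

Suppose that the group generated by the matrices $B$ acts by orthogonal maps on a real Hilbert space. For a function $F$ from configurations to that space, put $\|F\|^2=\sum_\sigma\pi(\sigma)\|F(\sigma)\|^2$ and
\begin{equation}\label{e:dir}
\Dir(F)=\frac12\sum_{\sigma,v}\pi(\sigma)p_v(\sigma)\,\bigl\|F(\sigma^v)-B(\sigma,v)F(\sigma)\bigr\|^2 .
\end{equation}
By \eqref{e:db} and \eqref{e:inv}, the semigroup $P_tF(\sigma)=\Ex_\sigma\bigl[A_t^{-1}F(X_t)\bigr]$ is self-adjoint, and $\Dir$ is its Dirichlet form. We bound $\Dir$ by comparison of paths, as in \cite{DS93}.

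\begin{lemma}\label{l:comp}
Let $f_\sigma=\Gamma(\sigma)^{-1}F(\sigma)$. Then, with $c$ independent of the action,
\[
\Dir(F)\ge c\sum_\sigma\pi(\sigma)\sum_e\|Q_ef_\sigma-f_\sigma\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $\sigma$ and a link $e$ with atoms $v,w$. We first construct a short loop at $\sigma$ whose matrix is $\Gamma(\sigma)Q_e\Gamma(\sigma)^{-1}$.

Let $S$ be the smallest set of minus atoms of $\sigma$ with two properties. It contains all minus atoms close to $v$ or $w$. With each of its atoms, it contains all close minus atoms of higher color. Then $S$ lies within distance $2\chi$ of $e$. Let $\sigma'$ be $\sigma$ with the atoms of $S$ made plus.

In the sequence defining $\Gamma(\sigma)$, an atom of $S$ is never close to a later atom outside $S$. So the flips of $S$ can be moved to the end. This gives $\Gamma(\sigma)=\Gamma'\,\Gamma(\sigma')$, where $\Gamma'$ is the matrix of these flips, leading from $\sigma'$ to $\sigma$. No minus atom of $\sigma'$ is close to $v$ or $w$. Hence the square of $e$, started from $\sigma'$, has matrix $Q_e$, and $Q_e$ commutes with $\Gamma(\sigma')$.

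Now go from $\sigma$ back to $\sigma'$, run the square, and return to $\sigma$. This loop has at most $C$ flips, all within distance $2\chi$ of $e$. Its matrix is
\[
\Gamma'Q_e\Gamma'^{-1}=\Gamma(\sigma)Q_e\Gamma(\sigma)^{-1}.
\]
Let its flips be $(\sigma_s,v_s)$. By orthogonality, the triangle inequality and Cauchy--Schwarz,
\[
\|Q_ef_\sigma-f_\sigma\|^2\le C\sum_s\bigl\|F(\sigma_s^{v_s})-B(\sigma_s,v_s)F(\sigma_s)\bigr\|^2 .
\]
Also $\pi(\sigma)\le C\pi(\sigma_s)p_{v_s}(\sigma_s)$. A given pair $(\sigma_s,v_s)$ arises from at most $C$ triples $(\sigma,e,s)$, because $e$ is near $v_s$ and $\sigma$ differs from $\sigma_s$ only near $e$. Summing over $\sigma$ and $e$ proves the lemma.
\end{proof}

\section{The range of a delay}

In this section we show that a delay of one PE, labeled $0$, travels at positive speed. The argument counts the vectors with a given support, so we first make their number finite. The device goes back to Malcev \cite{M40}.

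The ratios $\rho_i$ in \eqref{e:B} take finitely many values, which do not depend on $N$. Consider the subring of $\R$ generated by these values, $1/2$ and $1/\gamma$. Let $\F$ be its quotient by a maximal ideal. A field that is finitely generated as a ring is finite \cite[Chapter 7, Exercise 6]{AM69}. So $\F$ is a finite field, whose size $q$ is a constant. Both $2$ and $\gamma$ are nonzero in $\F$. The matrices $B$ reduce to invertible matrices over $\F$, and the identities of the previous section remain true. An entry of $A_t$ that is nonzero in $\F$ is nonzero in $\R$.

Let $K$ be a positive integer with $2K+6\le m$. Let $Z$ be the set of vectors in $\F^N$ supported in the box of blocks $[-K,K]^2$. For $z\in Z$, let $r(z)$ be the number of rows plus the number of columns that meet the support of $z$.

\begin{lemma}\label{l:hardy}
If $f:\F^N\to\R$ vanishes outside $Z$, then
\[
\sum_e\sum_{z\in\F^N}\bigl(f(Q_ez)-f(z)\bigr)^2\ \ge\ \frac1{12}\sum_{z\in Z}r(z)f(z)^2 .
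\]
\end{lemma}

\begin{proof}
Fix a row, and let $Z'$ be the set of $z\in Z$ that do not vanish on it. For $z\in Z'$, let $i$ be the position of the rightmost nonzero entry in the row, and let $e=(i,i+1)$. Then $d_e(z)=-z_i\neq0$. Define
\[
\phi_\pm(z)=Q_e^{\pm1}z=z\pm d_e(z)\xi_e .
\]

Put $s=2$ if $\eta\ne0$ in $\F$. Otherwise put $s=1$, and note that then $\kappa=\gamma\ne0$. By Lemma \ref{l:sq}, the rightmost nonzero entry of $\phi_\pm(z)$ in the row is at $i+s$, and it equals $\pm d_e(z)\xi_e(i+s)$. So the vector $\phi_\pm(z)$ determines $e$. It then determines $d_e(z)=d_e(\phi_\pm(z))$, the sign, and finally $z$. Thus $\phi_+$ and $\phi_-$ are injective and have disjoint images. Each point of these images lies in $Z'$ or outside $Z$.

With norms taken in $\ell^2(Z')$, it follows that $\|f\circ\phi_+\|^2+\|f\circ\phi_-\|^2\le\|f\|^2$. For one of the two signs, therefore,
\[
\|f\circ\phi_\pm-f\|^2\ge\bigl(1-2^{-1/2}\bigr)^2\|f\|^2\ge\|f\|^2/12 .
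\]
The left side is at most the part of the sum in the lemma that comes from the links in this row. Columns are treated in the same way. Summing over rows and columns completes the proof.
\end{proof}

\begin{lemma}\label{l:speed}
Let $X_0$ have distribution $\pi$, and let $T\le m$. With probability at least $1-Ce^{-cT}$, there are a time $t\le T$ and a block $i$ at distance more than $cT$ from block $0$ such that $A_t(i,0)\ne0$.
\end{lemma}

\begin{proof}
We may assume that $T$ is large. Put $K=\lfloor\epsilon T\rfloor+\chi$, where the small constant $\epsilon$ is chosen below. Then $2K+6\le T\le m$.

Let $u_t\in\F^N$ be column $0$ of $A_t$, reduced to $\F$, and let $z_t=\Gamma(X_t)^{-1}u_t$. The pair $(X_t,u_t)$ is a Markov chain on a finite set. By \eqref{e:db} and \eqref{e:inv}, it is reversible for the product $\mu$ of $\pi$ and counting measure. Its Dirichlet form is \eqref{e:dir}, for the action on $\ell^2(\F^N)$ by permutations. Kill the chain when $z_t$ leaves $Z$. If $A_t(i,0)=0$ for all $t\le T$ and all $i$ at distance more than $\epsilon T$, then the chain is alive at time $T$. We bound the probability that it is.

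Lemmas \ref{l:comp} and \ref{l:hardy} give a constant $\alpha>0$ such that
\[
\Dir(F)\ge\alpha\sum_{\sigma,u}\pi(\sigma)\,r\bigl(\Gamma(\sigma)^{-1}u\bigr)F(\sigma,u)^2
\]
for every $F$ supported on the living states. So the generator of the killed chain plus the potential $\alpha r$ is a nonpositive self-adjoint operator on $L^2(\mu)$. The semigroup that it generates is a contraction.

Write $r_t=r(z_t)$ and $I_t=\int_0^tr_s\,ds$. The indicator of $\{u=u_0\}$ has norm 1. The indicator of the living states with $r=h$ has squared norm
\[
\#\{z\in Z:r(z)=h\}\le(2K+2)^{2h}q^{h^2},
\]
as one sees by choosing the rows, the columns, and the entries at their intersections. The Feynman--Kac formula and Cauchy--Schwarz now give
\begin{equation}\label{e:fk}
\Ex\bigl[e^{\alpha I_t};\ \text{alive at }t,\ r_t=h\bigr]\le T^hq^{h^2/2}\le\exp\bigl(C_1h^2+\log^2T\bigr),
\end{equation}
where $C_1=1+\frac12\log q$.

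Call $t$ \emph{exceptional} if the chain is alive at $t$ and
\[
\alpha I_t>C_1r_t^2+\log^2T+\alpha T/4 .
\]
Apply Markov's inequality to \eqref{e:fk} and sum over $h\le4K+2$. This shows that each $t$ is exceptional with probability at most $2Te^{-\alpha T/4}$. So, except with probability $4Te^{-\alpha T/4}$, the exceptional times in $[T/2,T]$ have measure at most $T/4$.

Suppose that this holds and that the chain is alive at $T$. Since $z_t\ne0$, we have $r_t\ge2$, and so $I_t\ge T$ for $t\ge T/2$. Also $\log^2T\le\alpha T/4$. Hence at every nonexceptional $t\in[T/2,T]$ we have $\alpha I_t\le2C_1r_t^2$, that is,
\[
\frac{d}{dt}\sqrt{I_t}=\frac{r_t}{2\sqrt{I_t}}\ge\sqrt{\frac{\alpha}{8C_1}} .
\]
These times have measure at least $T/4$, so $I_T\ge\alpha T^2/(128\,C_1)$. But $I_T\le(4K+2)T$. For small $\epsilon$ and large $T$ this is a contradiction. Thus the chain is alive at $T$ with probability at most $4Te^{-\alpha T/4}$.
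\end{proof}

\section{The size of a delay}

We return to real matrices. We show that $A_T$ distorts $\R^N$ at a total rate proportional to $N$. Deducing growth of random products from a spectral gap is a classical idea, going back to Kesten \cite{K59} and Furstenberg \cite{F63}. Lemma \ref{l:comp} lets us add up the gaps from all parts of the lattice.

\begin{lemma}\label{l:growth}
Let $s_1,\dots,s_N$ be the singular values of $A_T$. There is a constant $c_0>0$ such that, for every initial configuration,
\[
\Pr\Bigl(\sum_i|\log s_i|\le c_0NT\Bigr)\le e^{CN-c_0NT/2}.
\]
\end{lemma}

\begin{proof}
Let a matrix $A$ act on $L^2(\R^N)$ by $(Af)(u)=|\det A|^{-1/2}f(A^{-1}u)$. Let $e,e'$ be consecutive links in a row. By Lemma \ref{l:sq}, $Q_e$ preserves $d_e$ and adds $-\gamma d_e$ to $d_{e'}$. Likewise $Q_{e'}$ preserves $d_{e'}$ and adds $\gamma d_{e'}$ to $d_e$.

Let $\|f\|=1$. The sets $W=\{|d_{e'}|<|d_e|\}$ and $W'=\{|d_e|<|d_{e'}|\}$ partition $\R^N$ up to a null set. Suppose that $\int_Wf^2\ge1/2$; the other case is symmetric. Let $r=\lceil2/|\gamma|\rceil$. The sets $Q_e^rW$ and $Q_e^{-r}W$ are disjoint and lie in $W'$. So one of them carries at most $1/4$ of the integral of $f^2$. Comparing norms on $W$, we get for the corresponding sign
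\[
r\,\|Q_ef-f\|\ge\|Q_e^{\mp r}f-f\|\ge2^{-1/2}-1/2 .
\]

There are $N$ such pairs $e,e'$, and each link lies in at most two of them. Hence $\sum_e\|Q_ef-f\|^2\ge cN\|f\|^2$ for all $f$. By Lemma \ref{l:comp}, $\Dir(F)\ge c_0N\|F\|^2$, and so $\|P_T\|\le e^{-c_0NT}$.

Let $F(\sigma)$ be, for all $\sigma$, the function $\varphi$ of norm 1 proportional to $e^{-|u|^2/2}$. A Gaussian integral gives
\[
\langle\varphi,A_T^{-1}\varphi\rangle=\prod_i\Bigl(\frac{2s_i}{1+s_i^2}\Bigr)^{1/2}\ge\exp\Bigl(-\frac12\sum_i|\log s_i|\Bigr).
\]
When $X_0$ has distribution $\pi$, the left side has mean $\langle F,P_TF\rangle\le e^{-c_0NT}$. Every configuration has $\pi(\sigma)\ge e^{-CN}$, so from a fixed start the mean is at most $e^{CN-c_0NT}$. Markov's inequality completes the proof.
\end{proof}

\section{Linear pieces of the iterations}

In this section $L=1$. We bound the number of linear pieces of the clock $y_i^k(T)$ as a function of one entry $x_j$. A bounded function with few pieces cannot be steep on a large set. Pieces are counted for a similar purpose in depth lower bounds for neural networks \cite{T16}.

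The main point is that a single clock, driven by given neighbors, evolves by invertible maps of the line. This allows a halving argument like that of Gusfield \cite{Gu80} for parametric shortest paths. Fix an integer $\nu\ge2$. An \emph{elementary step} transforms a function $f(x)$ in one of two ways. It either adds an affine function of $x$, or replaces $f$ by $\psi\circ f$, where $\psi$ is an increasing piecewise affine bijection of $\R$ with at most $\nu$ breakpoints. The inverse of an elementary step is elementary.

\begin{lemma}\label{l:half}
Let $f_0$ be affine, and let $f_1,\dots,f_M$ be obtained from it by $M\le15\nu$ successive elementary steps. Then $\R$ can be cut into at most $\exp(C\log^2\nu)$ intervals, on each of which all the $f_s$ are affine.
\end{lemma}

\begin{proof}
Let $R(M)$ be the largest number of intervals needed for at most $M$ steps. Then $R(1)\le\nu+1$.

Consider $2M$ steps. Let $x$ be a point near which $f_1,\dots,f_M$ are affine but some later $f_s$ is not, and take the least such $s$. Then $x$ is an isolated solution of $f_{s-1}(x)=\tau$, where $\tau$ is a breakpoint of step $s$. Apply the inverses of steps $s-1,\dots,M+1$ to the constant function $\tau$. This gives a function $\hat f$ with at most $R(M)$ pieces, and the equation becomes $f_M(x)=\hat f(x)$. The difference $f_M-\hat f$ is continuous and has at most $2R(M)$ pieces. So it has at most $2R(M)$ isolated zeros.

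There are at most $M\nu$ pairs $(s,\tau)$. Hence $R(2M)\le(1+2M\nu)R(M)$. Iterating this $O(\log\nu)$ times proves the lemma.
\end{proof}

Let $T\ge16$, $\ell=\lceil\log T\rceil$ and $\nu=10\ell$. Call a list \emph{regular} if every interval of length $\ell$ contains at most $\nu$ of its thresholds in $[0,T]$. Regularity does not involve the first entry of the list. Clocks run at speed at most 1 and stay below $T$. So in any iteration, a PE with a regular list flips at most $\nu$ times in any time interval of length $\ell$.

\begin{lemma}\label{l:pieces}
Suppose that all lists within distance $k$ of PE $i$ are regular. Fix $X_0$ and all random numbers except $x=x_j$. Then $y_i^k(T)$ is a piecewise affine function of $x\in(0,T)$, with at most
\[
\exp\bigl(C(k+T/\ell)\log^2\ell\bigr)
\]
pieces.
\end{lemma}

\begin{proof}
Divide $[0,T]$ at times $0=t_0<t_1<\cdots$ into $\lceil T/\ell\rceil$ windows of length at most $\ell$. Consider PE $l$ in iteration $h$ and window $r$. Call an open interval of values of $x$ \emph{simple} if, on that interval,
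\begin{itemize}
\item the numbers of flips that the PE has made by times $t_{r-1}$ and $t_r$ are constant, and
\item the times of its flips in $(t_{r-1},t_r]$, and its clock at $t_r$, are affine in $x$.
\end{itemize}
Let $P(h,l,r)$ be the least number of simple intervals that partition $(0,T)$ up to finitely many points. There are no flips in $X^0$, and all clocks are affine in $x$ at time $0$. So we put $P=1$ when $h=0$ or $r=0$. We claim that if PE $l$ and its four neighbors $l'$ have regular lists, then
\begin{equation}\label{e:rec}
P(h,l,r)\le D\Bigl(P(h,l,r-1)+\sum_{l'}P(h-1,l',r)\Bigr),\qquad D=\exp(C\log^2\nu).
\end{equation}
By induction this gives $P(k,i,r)\le(5D)^{k+r}$, which proves the lemma.

The common refinement of the five partitions on the right of \eqref{e:rec} has at most as many intervals as the sum in parentheses. On one of these intervals, the neighbors make at most $4\nu$ flips in the window, at times affine in $x$. Cut the interval wherever two of these times cross. This multiplies the count by at most $C\nu^2$. On each part, the window consists of at most $4\nu+1$ consecutive stretches. Stretch $s$ has an affine length $\Delta_s(x)$, and the neighbors' spins in it are constant and do not depend on $x$.

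The spin of atom $l$ is determined by the number of thresholds that its clock has reached. So during stretch $s$ the clock has a speed $\lambda_s(y)>0$ that depends only on its value $y$ and changes only at thresholds. The number of thresholds reached by $t_{r-1}$ does not depend on $x$, and only the next $\nu$ can be reached in the window. We may therefore ignore all other thresholds. Then $\psi_s(y)=\int_0^y dy'/\lambda_s(y')$ has at most $\nu$ breakpoints. Stretch $s$ changes the clock by
\[
y\ \longmapsto\ \psi_s^{-1}\bigl(\psi_s(y)+\Delta_s(x)\bigr),
\]
which is three elementary steps.

The clock at $t_{r-1}$ is affine, and $3(4\nu+1)\le15\nu$. By Lemma \ref{l:half}, cutting each part into $\exp(C\log^2\nu)$ intervals makes all intermediate values affine. Finally, cut wherever the clock at the end of a stretch crosses one of the $\nu$ thresholds. This costs another factor $C\nu^2$.

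Now each threshold $\tau$ is reached in a fixed stretch $s$, or is not reached in the window. If the clock starts that stretch at $y$, the flip occurs $\psi_s(\tau)-\psi_s(y)$ after the start of the stretch. This time is affine in $x$. So the intervals are simple, and \eqref{e:rec} follows.
\end{proof}

\section{Iterations and efficiency}

We can now state the results. Recall the standing assumptions: $N=m^2\ge16$, $J>0$, $0<\beta<\infty$, the field is arbitrary, and flip times are real numbers that are compared exactly. The constants do not depend on $N$ or $T$. Put
\[
T_*=\min(T,\sqrt N).
\]

\begin{theorem}\label{t:linear}
Let $L\ge1$ be fixed, and let $X_0$ have distribution $\pi$. If $k\le cT_*$, then any $k$-local method outputs the true history on $[0,T]$ with probability at most $Ce^{-cT_*}$. In particular,
\[
\Pr(g\le cT_*)\le Ce^{-cT_*}.
\]
\end{theorem}

\begin{proof}
An output that is correct on $[0,T]$ is correct on $[0,T_*]$. So we may assume that $T=T_*\le m$, and that $T$ is large.

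Let $\hat X$ be the output, and let $i$ be at distance more than $k+1$ from block $0$. On the event $\hat X=X$,
\[
y_i(t)=-x_i+\int_0^t\Lambda_i(\hat X_s)\,ds .
\]
The right side does not depend on the list of PE $0$. By Lemma \ref{l:der} and the remark after it, almost surely on this event $A_t(i,0)=0$ for all rational $t<T$ and for $t=T$. By right continuity this holds for all $t\le T$. Lemma \ref{l:speed} bounds the probability that this happens for all such $i$. The statement about $g$ follows from \eqref{e:conv}.
\end{proof}

An argument based on distance must stop at the diameter of the machine. For synchronous relaxation with one atom per PE, the iteration count keeps growing beyond that point.

\begin{theorem}\label{t:long}
Let $L=1$ and $T\ge16$. For every initial configuration,
\[
\Pr\Bigl(g\le\frac{cT}{(\log\log T)^2}\Bigr)\le\frac CT .
\]
\end{theorem}

\begin{proof}
We may assume that $T$ is large. Let $k=\lfloor\epsilon T/(\log\log T)^2\rfloor$, where $\epsilon$ is a small constant. Put
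\[
Y_i=\log\Bigl(1+\sum_jA_T(i,j)^2\Bigr),
\]
and let $c_0$ be the constant of Lemma \ref{l:growth}.

\smallskip\noindent\emph{The sum of the $Y_i$ is large.}
Let $\Phi(\sigma)=\pi(\sigma)\prod_wp_w(\sigma)$. By \eqref{e:B} and \eqref{e:db},
\[
\det B(\sigma,v)=\prod_{w\ne v}\frac{p_w(\sigma)}{p_w(\sigma^v)}=\frac{\Phi(\sigma)}{\Phi(\sigma^v)} .
\]
So $\det A_T=\Phi(X_0)/\Phi(X_T)\ge e^{-CN}$. We have $|\log s|\le\log(1+s^2)-\log s$ for $s>0$. Together with Hadamard's inequality, this gives
\[
\sum_i|\log s_i|\le\log\det(I+A_TA_T^{\top})+CN\le\sum_iY_i+CN .
\]
By Lemma \ref{l:growth}, except with probability $e^{-cT}$,
\begin{equation}\label{e:big}
\sum_iY_i\ge3c_0NT/4 .
\end{equation}

\smallskip\noindent\emph{A moment bound.}
Let $w_i(t)=\sum_j|A_t(i,j)|$. This changes only when a neighbor $l$ of $i$ flips, and it then becomes at most $C(w_i+w_l)$. Rates are at most 1, so Gronwall's inequality gives $\max_i\Ex\,w_i(T)\le e^{CT}$. Since $e^{Y_i/2}\le1+w_i(T)$, it follows that $\Ex\,Y_i^2\le CT^2$.

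\smallskip\noindent\emph{Few iterations force $Y_i$ to be small.}
Let $\Omega_i$ be the event that $g\le k$ and $Y_i>c_0T/4$. By \eqref{e:conv} and the remark after Lemma \ref{l:der}, almost surely on this event \eqref{e:der} holds at $t=T$ with $y_i^k$ in place of $y_i$. The clock $y_i^k$ depends only on the lists within distance $k$ of $i$, and there are at most $CT^2$ of these. Hence on $\Omega_i$, for one of these lists $j$,
\begin{equation}\label{e:steep}
\bigl|\partial y_i^k(T)/\partial x_j\bigr|\ge e^{c_0T/10}.
\end{equation}
We need this only when all these lists are regular, and then the derivative exists almost surely by Lemma \ref{l:pieces}.

The positive thresholds form a Poisson process of rate 1. If a list is not regular, one of at most $T+1$ fixed intervals of length $2\ell$ contains at least $10\ell$ of them. For each interval this has probability at most $e^{2\ell(e-1)-10\ell}\le T^{-6}$. So all lists within distance $k$ of $i$ are regular, except with probability $CT^{-3}$.

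Suppose that they are, and fix all random numbers except $x_j$. For small $\epsilon$ and large $T$, Lemma \ref{l:pieces} shows that $y_i^k(T)$ has at most $e^{c_0T/20}$ pieces on $(0,T)$. Its values lie in an interval of length $2T$. So the pieces on which \eqref{e:steep} holds have total length at most $2Te^{-c_0T/20}$. The density of $x_j$ is at most 1, and $\Pr(x_j\ge T)=e^{-T}$. Summing over $j$, we obtain $\Pr(\Omega_i)\le CT^{-3}$.

\smallskip\noindent\emph{Conclusion.}
By Cauchy--Schwarz, $\Ex\sum_iY_i\mathbf 1_{\Omega_i}\le CN$. If $g\le k$ and \eqref{e:big} holds, then $\sum_iY_i\mathbf 1_{\Omega_i}\ge c_0NT/2$. By Markov's inequality this has probability at most $C/T$.
\end{proof}

These bounds come from the lists, as the following variant shows. Take Glauber rates, and give each atom a fixed rate-1 Poisson process of \emph{attempts}, each with a uniform mark. At an attempt the spin becomes $+1$ if the mark is below
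\[
\tfrac12\bigl(1+\tanh\beta(J\Sigma+H)\bigr),
\]
where $\Sigma$ is the sum of the four neighboring spins. Otherwise it becomes $-1$. Every iteration reuses the same attempts and marks, and reads spins in other blocks from the previous iteration. This variant simulates the same Markov chain, although it spends work on rejections. The next theorem is essentially known \cite{LY25}. We give a short proof by the monotone coupling of \cite{PW96}.

\begin{theorem}\label{t:fixed}
Let $4\tanh\beta J<1$ and $T\ge1$. From any initial configuration, the variant with fixed attempts needs at most $C\log(NT)$ iterations, with probability at least $1-1/(NT)$.
\end{theorem}

\begin{proof}
Fix a time $t_0$ and a length $s$. Let $X^+$ and $X^-$ start at $t_0$ from all plus and all minus, and use the same attempts and marks. The update rule is monotone, so $X^-\le X\le X^+$. Changing one neighbor changes the update probability by at most $\tanh\beta J$. So the probability $\delta$ that $X^+$ and $X^-$ differ at a given atom satisfies $\delta'\le-(1-4\tanh\beta J)\delta$. Hence $X^+=X^-$ from time $t_0+s$ on, except with probability $CNe^{-cs}$.

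A \emph{chain} is a sequence of attempts at increasing times in $(t_0,t_0+2s]$, in which consecutive attempts are at equal or adjacent atoms. A chain of $k$ attempts exists with probability at most $CN(10s)^k/k!$.

Suppose that the longest chain ending at a given attempt has length $d$. Then just after this attempt $X^-\le X^k\le X^+$ at its atom, for all $k\ge d$. This follows by induction on $d$. Each neighboring spin is read from $X^k$ or $X^{k-1}$. That neighbor has either had no attempt since $t_0$, in which case the bounds are trivial, or its last attempt ends only shorter chains. For $t_0=0$ the same induction works with $X$ in place of both $X^+$ and $X^-$.

Take $s$ to be a large multiple of $\log(NT)$, and $k$ a large multiple of $s$. Apply these estimates at all $t_0=0,s,2s,\dots$ up to $T$. With the stated probability we get $X^k=X^{k+1}=X$ on $[0,T]$.
\end{proof}

We return to the algorithm with lists. Its efficiency is the expected number of true flips in a step, divided by $N$ times the expected running time of the step. To bound it from above we need lower bounds on costs. We assume that a synchronization takes time at least $c\log N$. We also assume that each iteration regenerates the whole step, as in \cite{LW01}, and that a PE spends time at least $c$ on each flip that it generates.

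\begin{theorem}\label{t:eff}
Under these cost assumptions, with $L$ fixed and $X_0$ distributed as $\pi$, the efficiency for every step length $T>0$ is at most
\[
\frac{C}{\log N+\min(T,\sqrt N)} .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{t:linear}, and since $g\ge1$, we have $g\ge c(1+T_*)$ with probability at least $3/4$. In every iteration the clock of PE $0$ advances by at least $cT$. So its numbers of flips in all iterations are bounded below by a single Poisson variable of mean $cT$. Hence, with probability at least $3/4$, every iteration takes time at least $c(T+\log N)$. The expected running time is therefore at least $c(1+T_*)(T+\log N)$.

The expected number of true flips is at most $L^2NT$. So the efficiency is at most $CT/\bigl((1+T_*)(T+\log N)\bigr)$. This is at most $C/(T+\log N)$ if $T\le\sqrt N$, and at most $C/\sqrt N$ otherwise.
\end{proof}

In particular, under these assumptions no step length improves on the order $1/\log N$ of \cite{LW01}, however high the fixed temperature is.

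We note three limits of the results. We have not shown that Theorem \ref{t:linear} holds from every initial configuration. We do not know whether Theorem \ref{t:long} extends to larger blocks, or whether its factor $(\log\log T)^2$ can be removed. Finally, both theorems concern exact agreement, which is the stopping rule of \cite{LW01}. They do not bound the number of iterations needed to reach a given tolerance.

\end{document}
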